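# The Lagrangian Duality Gap of Combinatorial Integral Approximation under Finite-State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixed-integer optimal control problems with $n$ modes on an equidistant grid of $N$ intervals of length $\Delta t$. The mode sequence has to be generated by a fixed finite automaton, which can express dwell times, forbidden transitions and their combinations. For every such automaton we determine the order of the worst duality gap of the Lagrangian relaxation of the *combinatorial integral approximation problem* (CIAP). The gap is either $O(\Delta t)$ or $\Theta(\Delta t\,N^{1/\kappa})$ for an integer $\kappa\in\{1,\dots,n-1\}$. All these cases occur, and a finite recursion over the faces of the cycle polytope of the automaton decides between them. The same order governs the worst rounding error for relaxed controls with values in this polytope, and a causal algorithm attains it in linear time.

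For smooth control systems and $\kappa\ge2$, restricting the relaxed control to the polytope therefore gives a relaxation that converges with order $1-1/\kappa$. For the integrator, no convex relaxation approximates the trajectories with a better order. If every mode can be held indefinitely, an additional limit of $\sigma$ switches, with $\sigma$ above a constant, leads to the worst error $\Theta(\Delta t\,(N^{1/\kappa}+N/\sigma))$.

**Keywords:** optimal control, MIOCP, combinatorial constraints, Lagrangian relaxation, finite automata, rounding

## 1 Introduction

In a mixed-integer optimal control problem (MIOCP) one of finitely many modes has to be selected at each time. The selection is rarely free. An engine has to run for a while once it is started, a pump has to rest after a while, and a gearbox cannot jump between arbitrary gears. Rules of this kind need only a finite memory of the past, so they can be described by a finite automaton [11].

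A standard approach solves a relaxed control problem and then rounds its solution. Without combinatorial constraints, Sum Up Rounding has an error of order $\Delta t$ [12, 9]. With constraints, one solves the CIAP [13]. Jung, Reinelt and Sager [7] analyzed its Lagrangian relaxation and evaluated it in closed form when there are no additional constraints. They showed by an example that their formula fails under constraints, expected the bound to remain strong if the constraints are mild, and left the study of classes of constraints open.

Later work has mostly treated one class at a time. There are error bounds for minimum dwell times [15] and for a limited number of switches [14], shortest path algorithms for switching costs [1], and descriptions of convex hulls [3]. We are not aware of a result that tells, for a general constraint, whether relaxation and rounding converge, which relaxation should be used, and what the order is.

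The answer is not always the familiar one. Take three gears, forbid direct changes between gears 1 and 3, and consider the constant relaxed control $(\frac12,0,\frac12)$. It is the average of two feasible controls, so its Lagrangian bound is zero. A feasible control with integral deviation at most $B\Delta t$ can hold gear 1 or 3 for at most $4B$ consecutive steps, and it can use gear 2 at most $B$ times. Hence $B$ is at least of order $\sqrt N$.

We answer the three questions for all finite-state constraints. To an automaton we assign a polytope $P$ and an index $\kappa\in\{1,\dots,n-1,\infty\}$. The worst Lagrangian duality gap, and the worst rounding error for $P$-valued controls, are $O(\Delta t)$ if $\kappa=\infty$ and $\Theta(\Delta t\,N^{1/\kappa})$ otherwise. The automaton is fixed throughout, and the constants depend on it. Thus the constraints are measured in grid steps. If they are prescribed in physical time, the results describe long horizons at a fixed step size.

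Several ideas come from elsewhere. The polytope $P$ is the rotation set of a subshift of finite type [16], and the repeated passage to faces and their irreducible components appears in [10]. Brázdil et al. [2] obtain integer exponents for termination times of vector addition systems by discarding ranked transitions and recursing on components. Step 1 of our lower bound is of this kind. Whether a causal rule can keep the error bounded against an adaptive opponent is an instance of the bounding games solved in [8, 4]. Here we need exact growth rates, and our lower bound has to hold when the whole relaxed control is known in advance and is itself a mixture of feasible controls. Finally, Proposition 7 extends the decomposition of multipliers into phases from [7].

Section 2 states the problem and defines the index. Section 3 contains the main theorem and its proof, followed by switch limits and terminal conditions. Section 4 draws consequences for the control problem and for branch and bound. Section 5 computes the index for examples, and Section 6 concludes.

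## 2 Problem formulation

### 2.1 The control problem with finite-state constraints

Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$, let $\Sigma$ be their convex hull, and let $|\cdot|$ be the maximum norm. After outer convexification the system reads

$$\dot x(t)=\sum_{i=1}^n f_i(x(t))\,\omega_i(t),\qquad x(0)=x_0,\qquad t\in[0,t_{\mathrm f}]. \tag{1}$$

We assume that the $f_i$ are continuously differentiable and bounded, with bounded derivatives. An integer control takes a value $p_j\in\{e_1,\dots,e_n\}$ on the $j$-th of $N$ intervals of length $\Delta t=t_{\mathrm f}/N$.

An *automaton* is a finite directed graph $G$ in which each arc $a$ has a label $\ell(a)\in\{e_1,\dots,e_n\}$, together with a set of initial nodes. Loops and parallel arcs are allowed. We write $\nu$ for the number of nodes. Paths and cycles are simple, whereas walks may repeat nodes. We assume that $G$ contains a cycle and that every node can be reached from an initial node. The feasible set is

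$$\Omega_N:=\{\text{label sequences of walks of length } N \text{ that start in an initial node}\}.$$

Conditions on the last node are added in Section 3.5.

### 2.2 Combinatorial integral approximation and its Lagrangian

The CIAP rests on the following special case of a theorem of Sager, Bock and Diehl [12].

**Theorem 1.** *There is a constant $c$, depending only on the $f_i$ and $t_{\mathrm f}$, such that the solutions of (1) for any measurable $\alpha,\omega:[0,t_{\mathrm f}]\to\Sigma$ satisfy*

$$\max_t|x^\alpha(t)-x^\omega(t)|\le c\,\max_t\Big|\int_0^t(\alpha-\omega)\,\mathrm d\tau\Big|.$$

For a finite sequence $y$ of vectors put $\|y\|:=\max_t|\sum_{j\le t}y_j|$. Distances between sequences refer to this norm. We will often use that

$$\|y-p\|\le B\ \Longrightarrow\ \text{the restrictions of } y \text{ and } p \text{ to any interval of indices are within } 2B. \tag{2}$$

In units of $\Delta t$, the CIAP for a relaxed control $q\in\Sigma^N$ is

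$$\theta(q):=\min_{p\in\Omega_N}\|p-q\|. \tag{CIAP}$$

As in [7], we dualize the approximation inequalities and keep the combinatorial constraints. With multipliers $\lambda_t\in\mathbb R^n$, the Lagrangian bound is

$$z(q):=\max_{\sum_t|\lambda_t|_1\le1}\ \min_{p\in\Omega_N}\ \sum_{t=1}^N\lambda_t^T\sum_{j\le t}(p_j-q_j)=\min_{y\in\operatorname{conv}\Omega_N}\|y-q\|.$$

The second equality is the minimax theorem, compare [5]. In particular, no convex relaxation of $\Omega_N$ gives a better bound. Since $\theta$ is 1-Lipschitz and $z$ vanishes on $\operatorname{conv}\Omega_N$, the worst duality gap is

$$\gamma(N):=\max_{q\in\Sigma^N}\big(\theta(q)-z(q)\big)=\max_{y\in\operatorname{conv}\Omega_N}\theta(y). \tag{3}$$

### 2.3 The index of an automaton

For a walk $W$ let $m(W)$ be the sum of its labels. Its length $|W|$ is the sum of the entries of $m(W)$. The *mean* of a cycle $Z$ is $m(Z)/|Z|\in\Sigma$.

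**Definition 2.** *Let $H$ be a subgraph of $G$ that contains a cycle.*

- *The cycle polytope $P(H)$ is the convex hull of the means of the cycles of $H$.*
- *A component of $H$ is a strongly connected component that contains a cycle. A component $C$ is dominant if $P(C)=P(H)$.*
- *For a nonempty face $F$ of $P(H)$, the graph $H_F$ is the union of the cycles of $H$ whose means lie in $F$.*

A face is called *proper* if it is neither empty nor the whole polytope.

**Definition 3.** *With $\max\emptyset=0$ and $\min\emptyset=\infty$, the index of $H$ is*

$$\kappa(H):=1+\max_{C\text{ dominant component of }H}\ \ \min_{F\text{ proper face of }P(C)}\ \kappa(C_F).$$

Lemma 5 below shows that $P(C_F)=F$, so the dimension drops and the recursion ends. If $H$ has no dominant component, then $\kappa(H)=1$. Otherwise $\kappa(H)\ge2$, and it is the largest index of a dominant component. If $P(H)$ is a point, then $\kappa(H)=\infty$. By induction, a finite index is at most $\dim P(H)\le n-1$.

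The definition describes a game. The rounding chooses a component that can reproduce all current averages, and the relaxed control answers by retreating to a face. The index counts the rounds until no such component is left.

## 3 Analysis of the duality gap

Let $\varepsilon(N):=\max\{\theta(q):q\in P(G)^N\}$ be the worst rounding error for controls with values in the cycle polytope. We use the conventions $N^{1/\infty}=1$ and $B^\infty=\infty$ for all $B\ge1$. Throughout this section, constants depend only on the automaton.

**Theorem 4.** *Let $G$ be an automaton with index $\kappa$.*

1. *Both $\gamma(N)$ and $\varepsilon(N)$ are $O(N^{1/\kappa})$.*
2. *If $\kappa<\infty$, both are $\Theta(N^{1/\kappa})$ as $N\to\infty$.*
3. *For $q\in P(G)^N$, a control $p\in\Omega_N$ with $\|p-q\|=O(N^{1/\kappa})$ can be computed with $O(N)$ arithmetic operations. The computation is causal: $p_t$ depends only on $N$ and $q_1,\dots,q_t$.*

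After some preparations in Section 3.1, we show in Section 3.2 that $\gamma\le\varepsilon+O(1)$. Section 3.3 bounds $\varepsilon$ from above, and Section 3.4 bounds $\gamma$ from below.

### 3.1 Walks and cycles

Given a strongly connected graph $C$, a *piece* is a path, or a walk along a single cycle whose mean is a vertex of $P(C)$.

**Lemma 5.** *Let $H$ be a subgraph of $G$ that contains a cycle.*

*(a) For every walk $W$ in $H$ there is $x\in P(H)$ with $\big|m(W)-|W|x\big|\le\nu$.*

*(b) If $H$ is strongly connected and $y\in\operatorname{cone}P(H)$, then from every node of $H$ there starts a walk $W$ in $H$ with $|m(W)-y|\le n\nu$ that consists of at most $2n$ pieces.*

*(c) For every nonempty face $F$ of $P(H)$ there are $g\in\mathbb R^n$ and node potentials $\pi$ such that*

$$r(a):=g^T\ell(a)+\pi(\operatorname{tail}a)-\pi(\operatorname{head}a)\ge0$$

*for all arcs of $H$, and $H_F$ is the union of the cycles on which $r$ vanishes. Moreover $P(H_F)=F$.*

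*Proof.* (a) Remove cycles from $W$ until a path $W'$ remains. The removed cycles have a total label sum $(|W|-|W'|)x$ with $x\in P(H)$. The entries of $m(W')-|W'|x$ lie in $[-\nu,\nu]$.

(b) By Carathéodory's theorem, $y=\sum_{i=1}^n\beta_i\,m(Z_i)$ with $\beta_i\ge0$ and cycles $Z_i$ whose means are vertices of $P(H)$. For $i=1,\dots,n$, take a path to $Z_i$ and traverse $Z_i$ exactly $\lfloor\beta_i\rfloor$ times. In each entry the paths add at most $n\nu$, and rounding down removes at most $n\nu$.

(c) The polytope lies in the hyperplane $\mathbf 1^Tx=1$. So there is $g$ with $g^Tx\ge0$ on $P(H)$ and equality exactly on $F$. The arc weights $g^T\ell(a)$ have no negative cycle, and shortest path distances provide $\pi$. A cycle $Z$ has total $r$-weight $g^Tm(Z)$, so its mean lies in $F$ exactly if $r$ vanishes on it. Hence all cycles of $H_F$ have their means in $F$. Every vertex of $F$ is such a mean. □

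Let $S_T(H)$ be the set of label sequences of walks of length $T$ in $H$, with arbitrary start, and let $Y_T(H):=\operatorname{conv}S_T(H)$. We call $H$ *cyclic* if it is the union of its components. Every walk in a cyclic graph stays in one component. The graphs $H_F$ are cyclic.

**Lemma 6.** *(a) If $p'$ arises from $p\in\Sigma^T$ by inserting at most $s$ terms from $\Sigma$ and truncating to length $T$, then $\|p-p'\|\le s$.*

*(b) If $C$ is strongly connected and $y^i\in Y_{T_i}(C)$ for $i=1,\dots,s$, then the concatenation of the $y^i$ is within $s\nu$ of $Y_{T_1+\dots+T_s}(C)$.*

*(c) If $H$ is cyclic and $y\in Y_T(H)$, then the $R$-fold repetition of $y$ is within $R\nu$ of $Y_{RT}(H)$.*

*Proof.* In (a), corresponding partial sums differ by a sum of at most $s$ inserted terms minus a sum of equally many terms of $p$. For label sequences of walks, (b) and (c) follow by inserting connecting paths. In general, the concatenation is a convex combination of concatenations of label sequences, and the repetition is a convex combination of their repetitions. The distance to a convex set is a convex function, which finishes the proof. □

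### 3.2 Phases of the multipliers

Put $P=P(G)$ and fix a finite description $\operatorname{cone}P=\{x:g_i^Tx\ge0\text{ for all }i\}$. For $q\in\Sigma^N$ define

$$\delta(q):=\min_{y\in P^N}\|y-q\|,\qquad v(q):=\max_{i,\,I}\Big(-\sum_{j\in I}g_i^Tq_j\Big),$$

where $I$ runs through all intervals of indices, including the empty one. The next result says that a single inequality on a single interval determines $\delta$ up to a constant factor.

**Proposition 7.** *There are constants $c_1,c_2>0$ with $c_1v(q)\le\delta(q)\le c_2v(q)$ for all $N$ and $q\in\Sigma^N$. Moreover $\delta(y)=O(1)$ for $y\in\operatorname{conv}\Omega_N$.*

*Proof.* For $y\in P^N$ we have $-\sum_Ig_i^Tq_j\le\sum_Ig_i^T(y_j-q_j)\le2|g_i|_1\|y-q\|$. This gives the first inequality.

For the second, the minimax theorem provides multipliers with $\sum_t|\lambda_t|_1\le1$ and

$$\delta(q)=\sum_{j=1}^N(\mu_j-w_j^Tq_j),\qquad w_j:=\sum_{t\ge j}\lambda_t,\qquad\mu_j:=\min_{x\in P}w_j^Tx.$$

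Let $\varphi_j:=w_j-\mu_j\mathbf 1$ and $\varphi_{N+1}:=0$. Then $\delta(q)=-\sum_j\varphi_j^Tq_j$ and $|\varphi_j-\varphi_{j+1}|\le2|\lambda_j|$. Each $\varphi_j$ is nonnegative on $P$, so by Farkas' lemma it is a nonnegative combination of the $g_i$.

Hoffman's error bound [6] gives a constant $c_H$, depending only on the $g_i$, with the following property. If $s'\ge0$ and $\varphi\in\operatorname{cone}\{g_i\}$, there is $s\ge0$ with $\sum_is_ig_i=\varphi$ and $|s-s'|_1\le c_H|\varphi-\sum_is_i'g_i|$. Starting from $s_{i,N+1}=0$ and going backward in time, we obtain

$$\varphi_j=\sum_is_{i,j}\,g_i,\qquad s_{i,j}\ge0,\qquad\sum_{i,j}|s_{i,j}-s_{i,j+1}|\le2c_H.$$

For $\tau>0$, split $\{j:s_{i,j}>\tau\}$ into maximal intervals, the *phases*, and let $n_i(\tau)$ be their number. Each phase ends at an index $j$ with $s_{i,j+1}\le\tau<s_{i,j}$. Therefore

$$\delta(q)=\sum_i\int_0^\infty\Big(-\sum_{j:\,s_{i,j}>\tau}g_i^Tq_j\Big)\mathrm d\tau\le v(q)\sum_i\int_0^\infty n_i(\tau)\,\mathrm d\tau\le2c_H\,v(q).$$

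Finally, Lemma 5(a), applied to subwalks, gives $v(p)\le\nu\max_i|g_i|_1$ for $p\in\Omega_N$. Since $v$ is convex, the same holds on $\operatorname{conv}\Omega_N$. □

Together with (3), this yields

$$\gamma(N)\le\varepsilon(N)+O(1). \tag{4}$$

### 3.3 A causal rounding algorithm

We first treat inputs whose terms, called *letters*, are vertices of the polytope. The output may run ahead of the input or lag behind it. The *debt* of a procedure is the sum of the letters it has read minus the label sum of its output.

**Proposition 8.** *Let $C$ be a strongly connected subgraph with a cycle, let $\kappa=\kappa(C)$, and let $X$ be the vertex set of $P(C)$. There is an integer $A$ with the following property. For every integer $B\ge1$ and every start node, there is a procedure that reads up to $B^\kappa$ letters from $X$, one at a time, and after each letter extends a walk in $C$ by zero or more arcs. After $t$ letters,*

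- *its debt has norm at most $AB$,*
- *its walk consists of at most $A(1+t/B)$ pieces, and*
- *it has used $O(t+B)$ operations.*

*Proof.* The idea is to withhold a reserve of every letter. Letters with a full reserve span a face and are handled recursively in that face. The reserve lies deep in the cone over the face and can absorb the error of the recursion. So each visit to a face leaves only a bounded error, and all such errors are cleared once the reserves span the whole polytope.

We write $P=P(C)$, $K=\operatorname{cone}P$ and $\xi=|X|$, and use induction on $\dim P$. If $P$ is a point, we walk to a cycle and stay on it, using one arc per letter. Lemma 5(a) bounds the debt. Now let $\dim P\ge1$, and note that $\kappa\ge2$.

*Helpers.* For each proper face $F$ we define a helper that reads up to $B^{\kappa-1}$ vertices of $F$. If $\kappa=2$, it outputs nothing. If $\kappa\ge3$, then $\kappa(C_F)\ge\kappa-1\ge2$, so $C_F$ has a dominant component $D$ with $\kappa(D)\ge\kappa-1$. The helper takes a path to $D$ and runs the procedure for $D$ with the same $B$. In both cases, by induction and Lemma 5(a), the debt $b$ of the helper always satisfies

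$$|b|\le A'B,\qquad\operatorname{dist}(b,\operatorname{span}F)\le2\nu, \tag{5}$$

with a constant $A'$.

*Reserves.* For $U\subseteq X$ let $F(U)$ be the smallest face of $P$ containing $U$, and let $s_U:=\sum_{x\in U}x$. If $U\ne\emptyset$, the barycenter of $U$ lies in the relative interior of $F(U)$. Hence there is $\rho>0$ such that, for all $U$,

$$s_U+w\in K\quad\text{whenever } w\in\operatorname{span}F(U),\ |w|\le\rho. \tag{6}$$

Set

$$c_3:=(2\xi+n)\nu,\qquad M:=\big\lceil(2c_3+\xi A'+2\xi\nu)/\rho\big\rceil\,B.$$

The procedure is Algorithm 1. It stops when the input ends.

---

**Algorithm 1** Rounding with reserves

**Require:** Parameter $B$, a start node, letters from $X$.
**Ensure:** A walk in $C$.

1. Begin a round: set $U\leftarrow\emptyset$ and set a counter for each letter to zero.
2. Read the next letter $x$.
   - If $x\in U$, pass it to the current helper.
   - Otherwise withhold it and increase its counter. If the counter reaches $M$, add $x$ to $U$, abandon the current helper, and start a new helper for $F(U)$ unless $F(U)=P$.
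3. If $F(U)=P$, the round is *full*. Otherwise, if it has read $B^{\kappa-1}$ letters, it is a *timeout*. If neither holds, go to step 2.
4. Let $y\in K$ be nearest to the total debt. Append the walk of Lemma 5(b) for $y$, and go to step 1.

---

*The debt.* Let $d_0$ be the total debt at the start of a round. During the round, the total debt is

$$d=d_0+h+\sum_ib_i.$$

Here $h$ is the sum of the letters withheld in this round, and the $b_i$ are the debts of its at most $\xi$ helpers. We have $h\in Ms_U+K$ and $|h|\le\xi M$.

We claim that the debt after a round has norm at most $c_3(1+k)$, where $k$ is the number of timeouts so far. There are at most $B$ timeouts, and none if $\kappa=\infty$. So in an induction over the rounds we may assume $|d_0|\le2c_3B$.

Consider a timeout. The faces of all its helpers are contained in $F(U)$. By (5), $\sum_ib_i$ is within $2\xi\nu$ of a vector $w\in\operatorname{span}F(U)$ with $|w|\le\xi(A'B+2\nu)\le\rho M$. By (6), $h+w\in K$. Hence $\operatorname{dist}(d,K)\le|d_0|+2\xi\nu$, and after step 4 the debt has norm at most $|d_0|+c_3$.

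Consider a full round. The whole output is one walk in $C$, so $d$ is within $\nu$ of $\operatorname{span}P$ by Lemma 5(a). Thus $d-h$ is within $\nu$ of a vector $w\in\operatorname{span}P$ with

$$|w|\le2c_3B+\xi A'B+\nu\le\rho M.$$

By (6), $h+w\in K$, so $\operatorname{dist}(d,K)\le\nu$. After step 4 the debt has norm at most $(n+1)\nu\le c_3$.

This proves the claim. At all times, therefore, $|d|\le2c_3B+\xi M+\xi A'B=O(B)$.

*Pieces and operations.* Every completed round reads at least $B$ letters, so there are at most $1+t/B$ rounds. Each round starts at most $\xi$ helpers and adds at most $2n$ pieces in step 4. Each letter is passed to at most one helper. Summing the inductive bounds over the helpers gives $O(1+t/B)$ pieces and $O(t+B)$ operations. Step 4 itself solves linear programs of fixed size and writes $O(B)$ arcs. □

*Proof of Theorem 4, parts 1 and 3.* For $\kappa=1$ any fixed walk will do. Otherwise choose a dominant component $C$ with $\kappa(C)=\kappa$ and an integer $B\ge N^{1/\kappa}$. Let $q\in P(G)^N$.

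We first apply Sum Up Rounding [12] to the vertices. Write $q_j=\sum_{x\in X}\alpha_{x,j}\,x$ as a convex combination, and let $x_t$ be a vertex that maximizes the deficit

$$\sum_{j\le t}\alpha_{x,j}-\#\{j<t:x_j=x\}.$$

These deficits sum to one, so the chosen one is positive. After each choice, the updated deficits thus exceed $-1$ and sum to zero. Hence the sequence $(x_t)$ is within $2\xi$ of $q$.

Next choose a walk $W_0$ of length $L=nAB+\nu$, made of two pieces, that starts in an initial node and ends in $C$. From its end, run the procedure of Proposition 8 on $(x_t)$, and let $W_t$ be its output after $t$ letters. The bound on the debt gives $\big||W_t|-t\big|\le nAB$. So the combined walk $W_0W_t$ has between $t$ and $t+L+nAB$ arcs. Let $p_t$ be its $t$-th label. This defines $p\in\Omega_N$ causally, and

$$\Big|\sum_{j\le t}(p_j-x_j)\Big|\le(L+nAB)+L+AB.$$

We have shown that

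$$\|p-q\|=O(B),\qquad\text{and } p \text{ comes from a walk of } O(1+N/B)\text{ pieces}. \tag{7}$$

The choice $B=\lceil N^{1/\kappa}\rceil$ proves part 3 and the bound on $\varepsilon$. The bound on $\gamma$ follows from (4). □

### 3.4 The lower bound

A lower bound on $\gamma$ requires a relaxed control that is hard to round and is nevertheless a mixture of walks.

**Definition 9.** *A $B$-obstacle of length $T$ for a cyclic graph $H$ is a sequence $y\in Y_T(H)$ whose distance from $S_T(H)$ exceeds $B$.*

**Proposition 10.** *If $H$ is cyclic and $k=\kappa(H)$ is finite, then for every integer $B\ge1$ there is a $B$-obstacle for $H$ of length $O(B^k)$.*

*Proof.* We use induction on $\dim P(H)$. The case $k=1$ is treated directly. For $k\ge2$ we first defeat each dominant component separately, and then show that one of them can defeat all components. Note that $H$ has at most $\nu$ components.

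*The case $k=1$.* Choose a component $C$ for which $P(C)$ is maximal under inclusion. Since $C$ is not dominant, $H$ has a cycle $Z'$ with mean $x'\notin P(C)$.

For sufficiently small $\lambda\in(0,1)$, the polytope $(1-\lambda)P(C)+\lambda x'$ is not contained in $P(D)$ for any component $D$. If $P(D)\not\supseteq P(C)$, this holds because $P(D)$ is closed. Otherwise $P(D)=P(C)$ by maximality, and it follows by separating $x'$ from $P(C)$. Fix such a $\lambda$. For each $D$ choose a vertex $x_D$ of $P(C)$ with

$$u_D:=(1-\lambda)x_D+\lambda x'\notin P(D),$$

and put $\beta:=\min_D\operatorname{dist}(u_D,P(D))>0$.

For each $D$, follow a cycle of $C$ with mean $x_D$ for $L$ steps, and concatenate these blocks. By Lemma 6(b), the result is within $\nu^2$ of some $y'\in Y_T(C)$, where $T\le\nu L$. Let $p'\in S_T(H)$ follow $Z'$, and set

$$y:=(1-\lambda)y'+\lambda p'\in Y_T(H).$$

The sum of $y$ over the block of $D$ is within $2\nu^2+\nu$ of $Lu_D$. For a walk in $D$, the corresponding sum is within $\nu$ of $L\,P(D)$ by Lemma 5(a). By (2), every walk in $H$ has distance at least $(\beta L-2\nu^2-2\nu)/2$ from $y$. This exceeds $B$ for some $L=O(B)$.

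*The case $k\ge2$, Step 1: every dominant component $C$ has $B$-obstacles of length $O(B^k)$.* Since $\kappa(C)\le k$, there is a proper face $F$ with $\kappa(C_F)\le k-1$. Take $g,\pi,r$ from Lemma 5(c) for $C$ and $F$. Let $r_0$ be the least positive value of $r$, and let $\Pi:=\max\pi-\min\pi$. Let $R_0$ be the least integer with

$$r_0R_0>|g|_1B+2\Pi,$$

and put $R:=\nu R_0=O(B)$.

By induction, $C_F$ has a $2(B+R\nu)$-obstacle $y$ of length $T=O(B^{k-1})$. By Lemma 6(c), its $R$-fold repetition is within $R\nu$ of some $\hat y\in Y_{RT}(C_F)$. We show that $\hat y$ is a $B$-obstacle for $C$.

Suppose that the labels of a walk $W$ in $C$ are within $B$ of $\hat y$. By (2), each of the $R$ blocks of $W$ is within $2(B+R\nu)$ of $y$. Hence each block contains an arc outside $C_F$. A walk on which $r$ vanishes has fewer than $\nu$ such arcs, because each of them leaves a strongly connected component of the graph $\{r=0\}$ for good. So any $\nu$ consecutive blocks contain an arc with $r>0$, and the total $r$-weight of $W$ is at least $r_0R_0$.

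On the other hand, $r$ vanishes on $C_F$, which gives $g^T\sum_j\hat y_j\le\Pi$. The total $r$-weight of $W$ is therefore at most

$$g^Tm(W)+\Pi\le|g|_1B+2\Pi.$$

This is a contradiction.

*Step 2: one component defeats all components.* Put $B':=2(B+\nu^2)$, and let $C_1,\dots,C_s$ be the dominant components. By Step 1, each $C_j$ has an $sB'$-obstacle $y^j$, and all of these have length at most some $T=O(B^k)$. We cannot simply concatenate them, since a mixture of walks in $H$ cannot move from one component to another.

Write $i\to j$ if, for all $T'\le T$, every member of $Y_{T'}(C_i)$ is within $B'$ of $Y_{T'}(C_j)$. Choose $i$ in a terminal strongly connected class of this relation. For each component $D$ of $H$ we construct a mixture $y^D$ of walks in $C_i$, of length $O(B^k)$, whose distance from all walks in $D$ exceeds $B'$.

- If $D=C_j$ and $i\not\to j$, such a mixture exists by the definition of the relation.
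- If $D=C_j$ and $i\to j$, a chain of at most $s-1$ arrows leads from $j$ back to $i$. Hence $y^j$ is within $(s-1)B'$ of a mixture of walks in $C_i$. This mixture has distance more than $B'$ from all walks in $C_j$.
- If $D$ is not dominant, some vertex of $P(H)=P(C_i)$ lies outside $P(D)$. We follow a cycle of $C_i$ with this mean. By Lemma 5(a), $O(B)$ steps suffice.

By Lemma 6(b), the concatenation of the $y^D$ is within $\nu^2$ of a mixture $y$ of walks in $C_i$. If a walk in a component $D$ were within $B$ of $y$, then by (2) its block for $D$ would be within $B'$ of $y^D$. This is impossible, so $y$ is a $B$-obstacle for $H$. □

*Proof of Theorem 4, part 2.* Let $H$ be the union of the components of $G$, so that $\kappa(H)=\kappa$. For large $N$, Proposition 10 gives a $B$-obstacle $y$ of length $T\le N/\nu$ with $B\ge cN^{1/\kappa}$, where $c>0$ is a constant.

The $\nu$-fold repetition of $y$ is within $\nu^2$ of a mixture of walks in $H$. Precede each of these walks by a path from an initial node, continue it inside its component, and truncate it to length $N$. We obtain $q\in\operatorname{conv}\Omega_N$ whose first $\nu T$ terms are within $\nu^2+\nu$ of the repetition.

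A walk in $G$ has fewer than $\nu$ arcs outside $H$, so one of its first $\nu$ blocks of length $T$ lies in $H$. By (2),

$$2\big(\theta(q)+\nu^2+\nu\big)>B.$$

Now (3) gives the lower bound on $\gamma$, and (4) gives the one on $\varepsilon$. □

### 3.5 Switch limits and terminal conditions

A switch limit that grows with $N$ is not described by a fixed automaton, but it can be imposed in addition to one. Let $\Omega_N^\sigma$ consist of the $p\in\Omega_N$ with at most $\sigma$ indices $j$ such that $p_j\ne p_{j+1}$. Let $\theta^\sigma$ be the value of the corresponding CIAP. The case without further constraints is studied in [14].

**Theorem 11.** *Let $n\ge2$ and $P(G)=\Sigma$, that is, every mode has a cycle that uses only this mode. There is a constant $\sigma_0$ such that, uniformly in $N\ge1$ and $\sigma\ge\sigma_0$,*

$$\max_{q\in\Sigma^N}\theta^\sigma(q)=\Theta\big(N^{1/\kappa}+N/\sigma\big).$$

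*If also $\sigma\le N^{1-1/\kappa}$, the worst Lagrangian duality gap for $\Omega_N^\sigma$ has the same order.*

*Proof.* We take $\sigma_0\ge2\nu$. For $\kappa=1$, the upper bound is attained by walking to a cycle that uses one mode. Let $\kappa\ge2$. A cycle whose mean is a vertex of $\Sigma$ uses one mode, so each piece contributes at most $\nu$ switches. By (7), the rounded control has at most $A''(1+N/B)$ switches, with a constant $A''$. Requiring $\sigma_0\ge2A''$ and choosing

$$B=\big\lceil\max\{N^{1/\kappa},\,2A''N/\sigma\}\big\rceil$$

gives the upper bound.

For the lower bound, the constant control $\frac1n\mathbf 1$ has error at least $\frac12$. Together with Theorem 4, this accounts for the term $N^{1/\kappa}$, and also for $N/\sigma$ if $N\le\sigma$.

Let $N\ge\sigma$. For each mode take a walk that follows a path to a cycle of this mode and stays there. Let $q$ be the average of these $n$ label sequences. Then $q\in\operatorname{conv}\Omega_N^\sigma$, and $q_j=\frac1n\mathbf 1$ for $j>\nu$. Every $p\in\Omega^\sigma_N$ is constant on at least $(N-\nu)/(\sigma+1)\ge N/(4\sigma)$ consecutive indices $j>\nu$. By (2), $\|p-q\|\ge N/(16\sigma)$. The Lagrangian bound of $q$ is zero, which also proves the last statement. □

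To cover all regular languages, we require in addition that the walk ends in a given set $V_{\mathrm f}$ of nodes. Call the resulting feasible set $\Omega_N^{\mathrm f}$. Let $\Lambda$ be the least common multiple of the cycle lengths of $G$. Form the product of $G$ with a step counter modulo $\Lambda$ that starts at zero. For a residue $b$, let $G^b$ be the part of the product that lies on walks from an initial node to $V_{\mathrm f}\times\{b\}$.

**Proposition 12.** *Suppose that $\Omega^{\mathrm f}_N\ne\emptyset$ for infinitely many $N\equiv b\pmod\Lambda$. Then, for large $N$ in this class, parts 1 and 2 of Theorem 4 hold for $\Omega_N^{\mathrm f}$ with the polytope and index of $G^b$.*

*Proof.* The graph $G^b$ contains a cycle, and $\Omega^{\mathrm f}_N\subseteq\Omega_N(G^b)$. Let $\nu'$ be its number of nodes and let $N\ge2\nu'$.

Take a walk that defines a member of $\Omega_N(G^b)$. Remove its last $\nu'$ arcs and append a path to $V_{\mathrm f}\times\{b\}$. The number of arcs now missing from length $N$ is a multiple of $\Lambda$. The retained part repeats a node, so it visits a node that lies on a closed walk of length $\Lambda$. Inserting copies of this closed walk restores the length $N$.

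By Lemma 6(a), the two feasible sets have Hausdorff distance at most $\nu'$. So $\theta$ and $z$ change by at most $\nu'$. □

## 4 Consequences for relaxation and branch and bound

We return to automata without terminal conditions. Let $\mathcal X_N$ be the set of trajectories of (1) for controls in $\Omega_N$. Let $\mathcal X_P$ be the set of trajectories for measurable controls with $\alpha(t)\in P(G)$. The latter relaxation adds only finitely many pointwise linear constraints to the usual one.

**Corollary 13.** *Let $t_{\mathrm f}$ be fixed, and measure distances in the supremum norm.*

*(a) The Hausdorff distance between $\mathcal X_N$ and $\mathcal X_P$ is $O(\Delta t^{1-1/\kappa})$. The same bound holds for the difference of the optimal values of any Lipschitz objective.*

*(b) Let $\kappa<\infty$ and $f_i=e_i$. There is $c>0$ such that, for large $N$, every convex set of trajectories has Hausdorff distance at least $c\,\Delta t^{1-1/\kappa}$ from $\mathcal X_N$.*

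*Proof.* (a) The interval averages of a $P(G)$-valued control $\alpha$ form a sequence $q\in P(G)^N$. For the control $\omega$ defined by $p$, we have $|\int_0^t(\alpha-\omega)\,\mathrm d\tau|\le\Delta t(\|p-q\|+1)$. Theorems 4 and 1 give one direction. Conversely, every $p\in\Omega_N$ is within $O(1)$ of $P(G)^N$ by Proposition 7.

(b) Suppose that a convex set has Hausdorff distance $\eta$ from $\mathcal X_N$. Then every member of $\operatorname{conv}\mathcal X_N$ is within $\eta$ of that set, and hence within $2\eta$ of $\mathcal X_N$. By (3), $2\eta\ge\Delta t\,\gamma(N)$. □

Thus an asymptotically exact convex relaxation of the controls exists for all systems (1) if and only if $G$ has a dominant component. A particular objective may of course converge faster than the trajectories.

The branch and bound method of [13, 7] fixes the controls in the order of time. Two of its nodes can be merged if they have the same depth, the same automaton node and the same label sum, keeping the smaller deviation so far. This is the shortest path idea of [1].

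**Corollary 14.** *(a) If $G$ is strongly connected, the Lagrangian bound at a feasible node of depth $t<N$ is within $O((N-t)^{1/\kappa})$ of the best value in its subtree.*

*(b) For $q\in P(G)^N$, branching in the order of time with merging solves (CIAP) exactly with $O(N^{1+\dim P(G)/\kappa})$ nodes. For $\kappa=\infty$ this number is linear in $N$.*

*Proof.* (a) The feasible completions are generated by $G$ with other initial nodes, which does not change the index. Apply (3) and Theorem 4 to the free part of a minimizer in their convex hull.

(b) We may prune nodes whose deviation exceeds the bound $R=O(N^{1/\kappa})$ of Theorem 4. At depth $t$, the label sum of a remaining node is an integer vector within $R$ of $\sum_{j\le t}q_j$. By Lemma 5(a) it is also within $\nu$ of $tP(G)$. Choose $\dim P(G)$ coordinates that parametrize the affine hull of $P(G)$. Each takes $O(R)$ values, and together they determine the other coordinates up to $O(1)$. □

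## 5 Examples

**Example 15 (Forbidden transitions).** Let the nodes be the modes, each with a loop. For each allowed change from $i$ to $j$ add an arc with label $e_j$. Then $P(G)=\Sigma$, and there are three cases.

- If all changes are allowed, $\kappa=\infty$.
- If $G$ is strongly connected but some change from $i$ to $j$ is forbidden, then $\kappa=2$. Indeed, for the edge $F=[e_i,e_j]$ the graph $G_F$ consists of two separate loops and has no dominant component.
- If $G$ is not strongly connected, no component contains all loops, and $\kappa=1$.

So a single forbidden transition among three or more modes changes the worst error from order $\Delta t$ to order $\sqrt{\Delta t}$. With a switch limit $\sigma\ge\sigma_0$ it becomes $\Theta(\sqrt{\Delta t}+1/\sigma)$ on a fixed horizon.

**Example 16 (Minimum and maximum up times).** Let $n\ge2$, and require that every completed run of a mode lasts at least $L$ steps and that no run exceeds $U\ge L$ steps. The node $(i,s)$, $1\le s\le U$, records that mode $i$ has been active for $s$ steps.

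A cycle contains at most one run of mode $i$, and at least $L$ steps of other modes. So its mean satisfies $\alpha_i\le\mu:=U/(U+L)$. The points $\mu e_i+(1-\mu)e_j$ with $i\ne j$ are cycle means, and since $\mu\ge\frac12$ we obtain

$$P(G)=\{\alpha\in\Sigma:\alpha_i\le\mu\text{ for all }i\}.$$

If $\alpha_i=\mu$ on a face $F$, all cycles of $G_F$ pass through $(i,1)$. Every other face just excludes some modes, and $G_F$ is the same automaton on the remaining ones. Thus every $G_F$ is strongly connected. Since $(G_F)_{F'}=G_{F'}$ for $F'\subseteq F$, induction gives $\kappa=\infty$. Adding $\alpha_i(t)\le\mu$ to the relaxed problem therefore gives an $O(\Delta t)$ approximation.

Higher indices need more memory, but all of them occur.

**Proposition 17.** *For every $k\ge1$ there is an automaton with $k+1$ modes, $O(k^2)$ nodes and index $k$.*

*Proof.* Let $G_1$ consist of two separate loops with labels $e_1$ and $e_2$. To obtain $G_{k+1}$ from $G_k$, add nodes $u_1,\dots,u_{k+1}$. Give $u_i$ a loop for each mode in $\{1,\dots,k+1\}\setminus\{i\}$. Then join all ordered pairs of nodes, including equal ones, by arcs with label $e_{k+2}$. All nodes are initial. The graph $G_{k+1}$ is strongly connected, and its polytope is the full simplex.

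Suppose that the polytope of a graph is a face of the simplex, and that one node carries loops for all modes of this face. Then the component of this node is dominant, and the same situation recurs on every smaller face. So the index is infinite.

This applies to $(G_{k+1})_F$ for every proper face $F$ that omits one of the modes $1,\dots,k+1$. The only other proper face is spanned by exactly these modes. Its graph consists of the components of $G_k$ and the nodes $u_i$, and no $u_i$ is dominant. Its index is therefore $\kappa(G_k)$. Hence $\kappa(G_{k+1})=1+\kappa(G_k)$, and $\kappa(G_1)=1$. □

## 6 Conclusions

For every fixed finite-state constraint on an equidistant grid, one index determines the order of the worst Lagrangian duality gap of the CIAP, the worst rounding error over the cycle polytope, and the accuracy with which a convex relaxation can approximate the trajectories in the worst case. The possible convergence orders are $0,\frac12,\frac23,\dots$ and $1$. They are attained by a causal linear-time rounding, so knowledge of the future relaxed control does not improve the worst-case order.

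The strength of the Lagrangian bound does not follow from how mild a constraint appears. Minimum and maximum up times may exclude almost all mode sequences and keep the first order, whereas one forbidden transition halves it. What matters is whether the automaton stays connected enough on the faces of its cycle polytope.

We have not optimized the constants. Their dependence on the size of the automaton, and the sharp orders for smooth objectives, remain open.
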